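# On the Exact Order of Gap-dependent Sample Complexity in Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to absolute constants, the gap-dependent sample complexity of tabular offline reinforcement learning under optimal policy coverage. Earlier upper and lower bounds were stated in terms of the minimum gap, and they differed by $H^2$ and by logarithmic factors. We replace the minimum gap with an *effective gap* $\tau$, which disregards small gaps that optimal policies rarely meet. For coverage $C\ge2$ and $\tau\le 1$, we show that

$$\Theta\left(\frac{H^2C}{\epsilon\tau}\Big(HS\log\min\Big\{A,\frac{C\tau}{\epsilon}\Big\}+\log\frac1\delta\Big)\right)\tag{1}$$

trajectories are necessary and sufficient to find an $\epsilon$-optimal policy with probability $1-\delta$. No logarithm is hidden. The result covers a positive minimum gap, polynomial margins, and every other monotone margin profile. One algorithm attains all these rates without knowing the gaps, the coverage or the accuracy.

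## 1 Introduction

In offline reinforcement learning (RL), the learner receives trajectories logged by a behavior policy and must choose a new policy without further interaction. Since no more data can be collected, it matters exactly how much is needed.

Consider a tabular problem with horizon $H$, $S$ states and $A$ actions. If the data cover an optimal policy with density ratio $C^*$, the worst-case sample complexity is $\widetilde\Theta(H^3SC^*/\epsilon^2)$ (Xie et al., 2021; Li et al., 2024). Wang, Cui and Du (2022) showed that a positive minimum gap gives a faster rate when all optimal policies are covered. Their upper and lower bounds are

$$\widetilde O\left(\frac{H^4SC^*\log(1/\delta)}{\epsilon\,\mathrm{gap}_{\min}}\right)\qquad\text{and}\qquad\Omega\left(\frac{H^2SC^*}{\epsilon\,\mathrm{gap}_{\min}}\right).$$

They also reduced $H^4$ to $H^3$ at an additive cost $\widetilde O(H\log(1/\delta)/d_{\min})$, which they conjectured to be unnecessary. Here $d_{\min}$ is the least behavior probability of a pair visited by an optimal policy.

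The power of $H$ is only one of the questions left open. A single near-tie at a rarely visited state makes $\mathrm{gap}_{\min}$ small, although it need not make learning hard. The bounds also do not identify the roles of $A$ and $\delta$, or say whether a factor $\log(1/\epsilon)$ is needed. This paper resolves these questions together.

### 1.1 Main Contributions

Table 1 compares our results with earlier ones.

1. **A bound without the minimum gap.** Let $m(t)$ be the largest probability that an optimal policy ever meets a positive gap below $t$. Theorem 4.1 bounds the suboptimality through $m(t)$, for all $t$ at once. For example, suppose that $\mathrm{gap}_{\min}=\epsilon$ but $m(1)\le\epsilon$. Bounds based on $\mathrm{gap}_{\min}$ then scale as $1/\epsilon^2$, while ours scales as $1/\epsilon$.

2. **Sharp dependence on the horizon and the confidence.** In terms of $\mathrm{gap}_{\min}$ alone, we save a factor $H$ with no $d_{\min}$ term. For gaps at most one, the coefficient of $\log(1/\delta)$ drops by a factor $H^2S$.

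3. **A lower bound that matches up to constants.** The logarithm in (1) is unavoidable. With a fixed gap, the rate in $\epsilon$ is $1/\epsilon$ for a bounded number of actions and $\epsilon^{-1}\log(1/\epsilon)$ when there are many actions.

4. **Flow repair.** Our algorithm makes repeated safe improvements to an empirical occupancy measure. We show that each such measure has a nearly optimal neighbor, at a distance controlled by its own error. The analysis needs no confidence interval for individual states, which is how it avoids extra logarithms.

| Condition | Earlier upper bound | Earlier lower bound | This paper: (1) with |
|---|---|---|---|
| $C^*\le C$ | $\widetilde O\big(\frac{H^3SC\log(1/\delta)}{\epsilon^2}\big)$ | $\Omega\big(\frac{H^3SC}{\epsilon^2}\big)$ | $\tau=\epsilon$ |
| $C^*\le C$, $\mathrm{gap}_{\min}\ge\Delta$ | $\widetilde O\big(\frac{H^4SC\log(1/\delta)}{\epsilon\Delta}\big)$ | $\Omega\big(\frac{H^2SC}{\epsilon\Delta}\big)$ | $\tau=\Delta$ |
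| $C^*\le C$, $m(t)\le(t/\Delta)^\alpha$ | as in the first row | – | $\tau=(\epsilon\Delta^\alpha)^{1/(1+\alpha)}$ |

*Table 1: Number of trajectories, for $\epsilon\le\Delta\le1$. The earlier upper bound in the first row needs only one optimal policy to be covered.*

## 2 Related Work

**Offline Tabular RL.** Pessimistic value iteration under partial coverage was analyzed by Rashidinejad et al. (2021), Xie et al. (2021) and Li et al. (2024). Yin and Wang (2021) gave variance-dependent guarantees. These results do not use gaps.

**Gaps and Margins.** Gap-dependent online regret has been studied from Simchowitz and Jamieson (2019) to Zhang, Xue and Zheng (2026). Margin conditions come from classification (Mammen and Tsybakov, 1999). In that setting, Massart and Nédélec (2006) showed that fast rates carry a logarithmic factor for sufficiently rich classes. The logarithm in (1) is analogous.

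**Fast Rates in Offline Learning.** The closest work is Wang, Cui and Du (2022), whose model and coverage assumption we adopt. Nguyen-Tang et al. (2023) treat linear MDPs, with $H^5$ in the upper bound and $H^2$ in the lower bound. Hu, Kallus and Uehara (2021) obtain margin-dependent rates under coverage of all features. Chen and Jiang (2022) and Uehara et al. (2023) use gaps or margins with function approximation and partial coverage. None of these works determines the tabular minimax rate.

**Linear Programs and Safe Improvement.** Optimizing occupancy measures with bounded density ratios follows Zhan et al. (2022) and Ozdaglar et al. (2023). In particular, our per-state bound on the sum of the ratios follows the tabular treatment in the latter. Pessimism relative to a baseline appears in Petrik, Ghavamzadeh and Chow (2016) and Cheng et al. (2022). Our variance bounds adapt the total variance argument of Azar, Munos and Kappen (2013).

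## 3 Preliminaries

**Notations.** Logarithms are natural, $y_+=\max\{y,0\}$, and $\langle\cdot,\cdot\rangle$ is the usual inner product. The symbols $c,c_1,c_2,\dots$ denote positive absolute constants. Throughout, $A\ge2$ and $\delta\in(0,1/2]$. We write

$$\iota=\log(3/\delta),\qquad \Lambda(y)=\log\min\{A,\,2+y\}\quad(y\ge0).$$

The function $\Lambda$ is concave, nondecreasing and at least $\log 2$.

### 3.1 Markov Decision Processes

The MDP has $S$ states, $A$ actions and horizon $H$. Its initial distribution and time-dependent transitions are unknown. Its rewards $r\in[0,1]$ are deterministic and known.

A *node* $x=(h,s)$ is a state in layer $h$, and a *pair* is $z=(x,a)$. We add a root $o$ in layer $0$, whose only action has reward zero and draws the initial state. For a function $U$ on nodes, $P_zU$ and $\mathrm{Var}_z(U)$ are the mean and variance of $U$ at the node following $z$. In layer $H$ we set $P_z=0$, so both vanish.

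**Policies and Values.** Policies are Markov and may be stochastic. We write $V^\pi,Q^\pi,V^*,Q^*$ for the usual value functions, and $d^\pi(x)$, $d^\pi(z)$ for visitation probabilities. Let $\mathrm{SubOpt}(\pi)=V^*(o)-V^\pi(o)$.

**Gaps.** Let $\mathrm{gap}(x,a)=V^*(x)-Q^*(x,a)$, and let $\mathrm{gap}_{\min}$ be its least positive value. An action is optimal if its gap is zero. The set $\Pi^*$ consists of the policies that use only optimal actions. Ties are allowed. Define

$$\mathcal B_t=\{x:\ 0<\mathrm{gap}(x,a)<t\text{ for some }a\},\qquad m(t)=\max_{\pi\in\Pi^*}\mathbb P_\pi(\text{the trajectory visits }\mathcal B_t).$$

Thus $m(t)=0$ for $t\le\mathrm{gap}_{\min}$.

### 3.2 Offline Reinforcement Learning

The learner sees $N$ independent trajectories from an unknown policy $\mu$. It is *$(\epsilon,\delta)$-PAC* on an instance if its output $\hat\pi$ satisfies $\mathrm{SubOpt}(\hat\pi)\le\epsilon$ with probability at least $1-\delta$.

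**Assumption 3.1 (Optimal policy coverage).** With $0/0=0$,
$$C^*=\max_{\pi\in\Pi^*}\max_z\frac{d^\pi(z)}{d^\mu(z)}<\infty.$$

**Assumption 3.2 (Margin profile).** For a nondecreasing function $\bar m:(0,1]\to[0,1]$, we have $m(t)\le\bar m(t)$ for all $t\in(0,1]$.

For $\epsilon\in(0,1]$, the *effective gap* of the profile is

$$\tau=\sup\{t\in(0,1]:\ t\,\bar m(t)\le\epsilon\}\in[\epsilon,1].$$

Every instance satisfies Assumption 3.2 with $\bar m=m$, and then $\tau\ge\min\{1,\mathrm{gap}_{\min}\}$. The rows of Table 1 correspond to the profiles $1$, $\mathbb I\{t>\Delta\}$ and $\min\{1,(t/\Delta)^\alpha\}$.

### 3.3 Safe Flow Improvement

Let $n(x)$ and $n(z)$ be the visit counts. Let $\hat P_z$ be the empirical transition law, taken to be zero in layer $H$ and on unvisited pairs.

A *weight* is a function $u\ge0$ on pairs that vanishes on unvisited pairs. Define

$$\mathrm{out}_u(x)=\sum_au(x,a),\qquad \mathrm{in}_u(x)=\sum_zu(z)\hat P_z(x),\qquad \mathrm{div}\,u=\mathrm{out}_u-\mathrm{in}_u.$$

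The *load* and the *source* of $u$ are

$$\|u\|=\max_x\sum_{a:\,n(x,a)>0}\frac{N\,u(x,a)}{n(x,a)},\qquad \mathrm{src}(u)=\sum_x(\mathrm{div}\,u(x))_+ .$$

A weight $f$ is a *flow* if its *leak* $\ell_f=\mathbf 1_o-\mathrm{div}f$ is nonnegative, where $\mathbf 1_o$ is the indicator of the root. In words, one unit of mass enters at the root, follows the empirical transitions, and may be discarded along the way. Write $|\ell_f|=\sum_x\ell_f(x)$. The policy of $f$ is $\pi_f(a|x)=f(x,a)/\mathrm{out}_f(x)$, defined arbitrarily where $\mathrm{out}_f(x)=0$.

The objective and the penalty are

$$J(f)=\frac{\langle f,r\rangle}{H}-|\ell_f|,\qquad b_\lambda(u)=6\lambda\,\mathrm{src}(u)+(\beta_\lambda+10\gamma)\|u\|,$$

where

$$\gamma=\frac{3100H}{N}\Big(S\Lambda\big(\tfrac NS\big)+\iota\Big),\qquad \beta_\lambda=\frac{30}{\lambda N}\Big(HS\Lambda\big(\tfrac{\lambda^2N}{HS}\big)+\iota\Big).$$

> **Algorithm 1: Safe Flow Improvement**
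>
> **Input:** the dataset, $r$ and $\delta$.
>
> 1. Set $f=0$ and $k=\lceil\log_2N\rceil+8$.
> 2. For $B=2,4,\dots,2^k$ (outer loop) and $\lambda=2^{-1},\dots,2^{-k}$ (inner loop), perform the following update $k$ times in a row:
>    - Maximize $J(f')-b_\lambda(u)$ over flows $f'$ with $\|f'\|\le B$ and weights $u\ge|f'-f|$.
>    - Replace $f$ by the maximizing $f'$.
>
> **Output:** $\hat\pi=\pi_f$.

The load and the source are convex and piecewise linear. The algorithm therefore solves $k^3$ linear programs, each with $O(HSA)$ variables and constraints. Each program is bounded above, and $(f',u)=(f,0)$ is feasible because $B$ never decreases.

## 4 Gap-dependent Upper Bounds with Assumption 3.1

Our first theorem compares the output with every threshold $t$.

**Theorem 4.1.** *Under Assumption 3.1, with probability at least $1-\delta$, Algorithm 1 satisfies for all $t\in(0,H]$*

$$\mathrm{SubOpt}(\hat\pi)\le 2t\,m(t)+c_1\frac{H^2C^*}{Nt}\Big(HS\Lambda\big(\tfrac{Nt^2}{H^3S}\big)+\iota\Big)+c_1\frac{H^2C^*}{N}\Big(S\Lambda\big(\tfrac NS\big)+\iota\Big).\tag{2}$$

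Taking $t=\mathrm{gap}_{\min}$ and using $\Lambda\le\log A$ gives a bound for every accuracy and every size of gap.

**Corollary 4.1.** *Under Assumption 3.1, for any $\epsilon>0$, Algorithm 1 is $(\epsilon,\delta)$-PAC once*
$$N\ge c\left(\frac{H^3SC^*\log A}{\epsilon\,\mathrm{gap}_{\min}}+\frac{H^2C^*\log(1/\delta)}{\epsilon\min\{1,\mathrm{gap}_{\min}\}}\right).$$

Taking $t$ proportional to the effective gap gives the sharp rate.

**Theorem 4.2.** *Suppose Assumptions 3.1 and 3.2 hold, $C\ge\max\{C^*,2\}$ and $\epsilon\in(0,1]$. Algorithm 1 is $(\epsilon,\delta)$-PAC once*
$$N\ge c_2\frac{H^2C}{\epsilon\tau}\Big(HS\log\min\Big\{A,\frac{C\tau}\epsilon\Big\}+\log\frac1\delta\Big).$$

The next section outlines the argument. Complete proofs are in Appendices A and B.

## 5 Main Proof Techniques

The lemmas in this section hold on an event $\mathcal E$ of probability at least $1-\delta$ (Definition A.1). We use the normalized quantities $V=V^*/H$ and $g=\mathrm{gap}/H$.

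### 5.1 A Potential for Flows

**Definition 5.1 (Potential).** For a flow $f$, let
$$\Phi(f)=\langle f,g\rangle+\langle\ell_f,1+V\rangle+\gamma\|f\|.$$

The three terms charge for suboptimal actions, discarded mass, and reliance on few samples. The potential controls performance in the true MDP.

**Lemma 5.1.** *Every flow $f$ satisfies $\mathrm{SubOpt}(\pi_f)\le2H\Phi(f)$.*

The learner cannot compute $\Phi$, but $J$ estimates its differences to within the penalty. This gives the following guarantee for one update.

**Lemma 5.2.** *If an update moves from $f$ to $f^+$, then $\Phi(f^+)\le\Phi(f')+2b_\lambda(u)$ for every feasible $(f',u)$. In particular, $\Phi(f^+)\le\Phi(f)$.*

### 5.2 Flow Repair

A fixed optimal policy is a poor comparator, because with ties a good flow can be far from it. We therefore build the comparator from the current flow. We cut each unit of mass at its first suboptimal action, and then complete what remains to an optimal policy. The cutting step is a flow version of the first-disagreement decomposition of Wang, Cui and Du (2022).

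**Lemma 5.3 (Flow repair).** *For every flow $f$ and every $t\in(0,H]$, there are a flow $f'$ and a weight $u\ge|f-f'|$ such that*
$$\|f'\|\le4C^*,\qquad \Phi(f')\le18C^*\gamma,\qquad \|u\|\le\|f\|+4C^*,$$
$$\mathrm{src}(u)\le\frac{3H}{t}\Phi(f)+3m(t)+7C^*\gamma .$$

When $B$ is of order $C^*$ and $\lambda$ is a small multiple of $t/H$, Lemmas 5.2 and 5.3 show that each update halves the potential, up to the error allowed in (2). Updates with other parameters never increase it. This is why the algorithm needs neither $C^*$ nor $t$.

## 6 Gap-dependent Lower Bounds

We first give a general bound, in which a gap $\Delta$ is met with probability $p$. The learner may be randomized and may know $\mu$.

**Theorem 6.1.** *Let $H\ge11$, $S\ge5$, $A\ge2$, $C\ge2$, $\Delta\in(0,1]$, $p\in(0,\frac12]$ and $\delta\le\frac1{10}$. Set $K=\min\{A,\lfloor C/(2p)\rfloor\}$. There is a family of instances with $C^*\le C$, $\mathrm{gap}_{\min}=\Delta$ and $m(1)\le p$, such that any algorithm that is $(p\Delta/20,\delta)$-PAC on all of them needs*
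$$N\ge c_3\frac{H^2C}{p\Delta^2}\Big(HS\log K+\log\frac1\delta\Big).$$

The choice $\Delta=\min\{1,40\tau\}$ and $p=20\epsilon/\Delta$ matches Theorem 4.2.

**Corollary 6.1 (Minimax sample complexity).** *Let $H\ge11$, $S\ge5$, $A\ge2$, $C\ge2$, $\epsilon\le\frac1{40}$ and $\delta\le\frac1{10}$, and fix any profile $\bar m$. Consider all instances with $C^*\le C$ that satisfy Assumption 3.2. The least $N$ for which some algorithm is $(\epsilon,\delta)$-PAC on all of them is given by (1), with absolute constants.*

*The same holds for the instances with $C^*\le C$ and $\mathrm{gap}_{\min}\ge\Delta_0$, for any $\Delta_0\in(0,1]$, with $\tau=\max\{\epsilon,\Delta_0\}$.*

As in Wang, Cui and Du (2022), the hard instances contain about $HS$ bandit problems that are reached with small probability. We spread them over the layers with a waiting state, as Domingues et al. (2021) do, so that each arm has variance of order $H^2$. The logarithm comes from a second, suboptimal entrance to the waiting state. Through it, the behavior policy can sample about $C/p$ wrong arms as often as the right one without increasing $C^*$. Appendix C gives the proofs.

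## 7 Conclusion

Under optimal policy coverage, the minimax sample complexity depends on the margin profile only through the effective gap, and (1) gives its order in every parameter.

The matching statement is limited to $C\ge2$ and to gap thresholds at most one, although Theorem 4.1 holds beyond this range. We have not treated exact identification under uniform optimal policy coverage. We also do not know whether a value iteration method can attain (1).

## Appendix A: Upper Bound by Flow Repair

### A.1 Definitions

Let $q(x)=\min\{d^\mu(x,a):a\text{ is optimal at }x\}$. Call $x$ *thin* if $n(x,a)<Nq(x)/2$ for some optimal action $a$. The root is never thin.

**Definition A.1 (Good event).** The event $\mathcal E$ is that the following hold for all weights $u$, all $[0,1]$-valued functions $U$ on nodes, and all $\lambda\in(0,1]$:

$$\sum_zu(z)\,|(\hat P_z-P_z)U|\le\frac18\sum_zu(z)\mathrm{Var}_z(U)+\gamma\|u\|,\tag{E1}$$

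$$\sum_{x\text{ thin}}q(x)\le\gamma,\tag{E2}$$

$$\sum_zu(z)\,|(\hat P_z-P_z)V|\le\lambda\sum_zu(z)\mathrm{Var}_z(V)+(\beta_\lambda+\gamma)\|u\|.\tag{E3}$$

Appendix B shows that $\mathbb P(\mathcal E)\ge1-\delta$. The rest of this appendix is deterministic and assumes $\mathcal E$. In particular, $u$ and $U$ may depend on the data.

### A.2 Tools

In sums over pairs, $x$ denotes the node of $z$. By the definition of $\mathrm{div}$,

$$\sum_zu(z)\big(U(x)-\hat P_zU\big)=\langle\mathrm{div}\,u,U\rangle.\tag{3}$$

Let $\phi(y)=y-y^2/4$ and $\psi(y)=y/2+y^2/4$. On $[0,1]$, both increase from $0$ to $3/4$ with slope in $[1/2,1]$. The first is concave and the second is convex.

**Lemma A.1.** *For every weight $u$ and every $[0,1]$-valued $U$,*

$$\sum_zu(z)\Big[\phi(U(x))-\phi(P_zU)+\tfrac18\mathrm{Var}_z(U)\Big]\le\langle\mathrm{div}\,u,\phi(U)\rangle+\gamma\|u\|,\tag{4}$$

$$\langle\mathrm{div}\,u,\psi(U)\rangle\le\sum_zu(z)\big[\psi(U(x))-\psi(P_zU)\big]+\gamma\|u\|.\tag{5}$$

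*Proof.* We have
$$P_z\phi(U)=\phi(P_zU)-\tfrac14\mathrm{Var}_z(U),\qquad P_z\psi(U)=\psi(P_zU)+\tfrac14\mathrm{Var}_z(U).$$
Both maps are 1-Lipschitz, so they do not increase variances. Apply (3) and (E1) to $\phi(U)$ and to $\psi(U)$. ∎

The next lemma routes any optimal policy through the data with little leak.

**Lemma A.2.** *For every $\pi\in\Pi^*$ there is a flow $f'$ with $f'(x,a)=\pi(a|x)\,\mathrm{out}_{f'}(x)$, $\|f'\|\le4C^*$ and $|\ell_{f'}|\le7C^*\gamma$.*

*Proof.* Changing $\pi$ at $x$ to any optimal action keeps it in $\Pi^*$ and preserves $d^\pi(x)$. Hence $d^\pi(x)\le C^*q(x)$.

Set $\kappa(x)=2d^\pi(x)\,\mathbb I\{x\text{ is not thin}\}$, and define layer by layer
$$f'(x,a)=\pi(a|x)\min\{\mathbf 1_o(x)+\mathrm{in}_{f'}(x),\ \kappa(x)\}.$$
Where $\kappa(x)>0$, every optimal action has $n(x,a)\ge Nq(x)/2>0$. So $f'$ is a flow, and its load at such a node is at most $2\kappa(x)/q(x)\le4C^*$.

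Let $T=\{x:\ell_{f'}(x)>0\}$, and note that $\mathrm{out}_{f'}=\kappa$ on $T$. Let $U(x)$ be the probability that $\pi$, started from $x$ in the true MDP, visits $T$, with $U=1$ on $T$. The function
$$e(x)=U(x)-\sum_a\pi(a|x)P_{x,a}U$$
lies in $[0,1]$ and vanishes outside $T$. Telescoping along a trajectory of $\pi$ gives $U(o)=\sum_xd^\pi(x)e(x)$.

Apply (4) to $f'$ and $U$. By concavity, the slope bound and (E2), its left side is at least
$$\sum_x\mathrm{out}_{f'}(x)\big[\phi(U(x))-\phi(U(x)-e(x))\big]\ge\frac12\sum_{x\in T}\kappa(x)e(x)\ge U(o)-\sum_{x\text{ thin}}d^\pi(x)\ge U(o)-C^*\gamma.$$
Its right side is
$$\phi(U(o))-\tfrac34|\ell_{f'}|+\gamma\|f'\|\le U(o)-\tfrac34|\ell_{f'}|+4C^*\gamma.$$
Therefore $|\ell_{f'}|\le\frac{20}3C^*\gamma$. ∎

### A.3 Proof of Lemma 5.1

Let $\pi=\pi_f$ and $U=(V^*-V^\pi)/H\in[0,1]$. The Bellman equations give
$$U(x)=\sum_a\pi(a|x)\big(g(x,a)+P_{x,a}U\big),\qquad g(z)+P_zU=\frac{V^*(x)-Q^\pi(z)}H\in[0,1].$$
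Since $\psi$ is convex and 1-Lipschitz,
$$\psi(U(x))\le\sum_a\pi(a|x)\big(g(x,a)+\psi(P_{x,a}U)\big).$$
Multiply by $\mathrm{out}_f(x)$, sum over $x$, and use (5):
$$\psi(U(o))-\langle\ell_f,\psi(U)\rangle\le\langle f,g\rangle+\gamma\|f\|.$$
As $\psi\le1$, we get $U(o)/2\le\psi(U(o))\le\Phi(f)$. ∎

### A.4 Proof of Lemma 5.2

Let $\xi(z)=(\hat P_z-P_z)V$. The identity $r(z)/H=V(x)-g(z)-P_zV$ and (3) show that every flow satisfies

$$J(f)+\Phi(f)=V(o)+\langle f,\xi\rangle+\gamma\|f\|.\tag{6}$$

The same identity gives $P_zV\le V(x)$. So (4) with $U=V$ yields, for every weight $u$,
$$\sum_zu(z)\mathrm{Var}_z(V)\le6\,\mathrm{src}(u)+8\gamma\|u\|.$$
Together with (E3), this gives $\langle u,|\xi|\rangle+\gamma\|u\|\le b_\lambda(u)$.

The load is monotone and subadditive. So by (6), if $u\ge|f'-f|$, the values of $J+\Phi$ at $f$ and $f'$ differ by at most $b_\lambda(u)$. Let $(f^+,u^+)$ be the maximizer chosen in the update. Then
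$$\Phi(f)-\Phi(f^+)\ge J(f^+)-J(f)-b_\lambda(u^+)\ge J(f')-J(f)-b_\lambda(u)\ge\Phi(f)-\Phi(f')-2b_\lambda(u).$$
Taking $(f',u)=(f,0)$ gives the last claim. ∎

### A.5 Proof of Lemma 5.3

**Cutting.** Define $f^\circ$ layer by layer, with $0/0=0$:
$$\rho(x)=\frac{\mathbf 1_o(x)+\mathrm{in}_{f^\circ}(x)}{\mathbf 1_o(x)+\mathrm{in}_f(x)},\qquad f^\circ(x,a)=\rho(x)f(x,a)\,\mathbb I\{g(x,a)=0\}.$$
By induction, $\rho\le1$ and $f^\circ\le f$. Moreover, $f^\circ$ is a flow with leak

$$\ell^\circ(x)=\rho(x)\Big(\ell_f(x)+\sum_{a:\,g(x,a)>0}f(x,a)\Big).$$

Outside $\mathcal B_t$, every positive value of $g$ is at least $t/H$. Hence
$$\sum_{x\notin\mathcal B_t}\ell^\circ(x)\le|\ell_f|+\frac Ht\langle f,g\rangle.$$

For the leak inside $\mathcal B_t$, let $G(x)$ be the largest probability that a policy in $\Pi^*$ started from $x$ visits $\mathcal B_t$. Then $G(o)=m(t)$ and $G=1$ on $\mathcal B_t$. By dynamic programming, $P_{x,a}G\le G(x)$ for every optimal action $a$. So the left side of (4), applied to $f^\circ$ and $G$, is nonnegative. It follows that
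$$\frac34\sum_{x\in\mathcal B_t}\ell^\circ(x)\le m(t)+\gamma\|f\|.$$
Adding the two parts and using $t\le H$ gives

$$|\ell^\circ|\le\frac43\Big(\frac Ht\Phi(f)+m(t)\Big).\tag{7}$$

**Completing.** Let $\pi$ be the policy of $f^\circ$, with an optimal action chosen wherever $\mathrm{out}_{f^\circ}=0$. Then $\pi\in\Pi^*$. Let $f'$ be its flow from Lemma A.2. It satisfies
$$\Phi(f')\le2|\ell_{f'}|+\gamma\|f'\|\le18C^*\gamma.$$

**Distance.** Put $w=|f^\circ-f'|$ and $u=(f-f^\circ)+w$. Then $|f-f'|\le u\le f+f'$, so $\|u\|\le\|f\|+4C^*$.

At each node, both $f^\circ$ and $f'$ are multiples of $\pi(\cdot|x)$. Therefore
$$\mathrm{out}_w=|\mathrm{out}_{f^\circ}-\mathrm{out}_{f'}|\le|\mathrm{in}_{f^\circ}-\mathrm{in}_{f'}|+\ell^\circ+\ell_{f'}\le\mathrm{in}_w+\ell^\circ+\ell_{f'}.$$
Also, $\mathrm{div}(f-f^\circ)=\ell^\circ-\ell_f\le\ell^\circ$. Hence $\mathrm{src}(u)\le2|\ell^\circ|+|\ell_{f'}|$. The claim now follows from (7) and Lemma A.2. ∎

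### A.6 Proof of Theorem 4.1

Fix $t\in(0,H]$. If $C^*>N$ or $t<H/N$, the right side of (2) is at least $H$ for $c_1\ge1$, and there is nothing to prove. Otherwise, the algorithm runs a block of $k$ updates with
$$4C^*\le B<8C^*,\qquad \frac t{144H}<\lambda\le\frac t{72H}.$$

At each update in this block, the pair $(f',u)$ from Lemma 5.3 is feasible and has $\|u\|\le12C^*$. Lemma 5.2 gives

$$\begin{aligned}\Phi(f^+)&\le18C^*\gamma+12\lambda\Big(\frac{3H}t\Phi(f)+3m(t)+7C^*\gamma\Big)+24C^*(\beta_\lambda+10\gamma)\\&\le\frac12\Phi(f)+\frac{t\,m(t)}{2H}+24C^*\beta_\lambda+260C^*\gamma .\end{aligned}$$

The potential starts at $\Phi(0)\le2$ and never increases. So the final flow satisfies
$$\Phi(f)\le2^{1-k}+\frac{t\,m(t)}H+48C^*\beta_\lambda+520C^*\gamma.$$
Finally, $2^{1-k}\le C^*\gamma$, and
$$\beta_\lambda\le\frac{4320H}{Nt}\Big(HS\Lambda\big(\tfrac{Nt^2}{H^3S}\big)+\iota\Big).$$
Lemma 5.1 now yields (2). ∎

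### A.7 Proof of Theorem 4.2

Take $t=\tau/4$. Every $t'\in(t,\tau)$ satisfies $t'\bar m(t)\le t'\bar m(t')\le\epsilon$. Letting $t'\uparrow\tau$ gives $2t\,m(t)\le\epsilon/2$.

Since $t\le1$,
$$\Lambda\big(\tfrac NS\big)\le\Lambda\big(\tfrac{Nt^2}{H^3S}\big)+3\log\frac Ht\le\frac{6H}t\Lambda\big(\tfrac{Nt^2}{H^3S}\big).$$
So the last term of (2) is at most six times the middle one. With $y=N\tau^2/(H^3S)$ and $R=C\tau/\epsilon\ge2$, we obtain
$$\mathrm{SubOpt}(\hat\pi)\le\frac\epsilon2+28c_1\Big(\epsilon R\,\frac{\Lambda(y)}y+\frac{H^2C\iota}{N\tau}\Big).$$

The hypothesis gives $y\ge y_0:=c_2R\log\min\{A,R\}$. For $c_2\ge1$,
$$\Lambda(y_0)\le\min\{\log A,\ \log(2c_2R^2)\}\le(3+\log_2c_2)\log\min\{A,R\}.$$
By concavity, $\Lambda(y)/y$ is nonincreasing, so $R\Lambda(y)/y\le(3+\log_2c_2)/c_2$. Since $\iota\le3\log(1/\delta)$, we also have $H^2C\iota/(N\tau)\le3\epsilon/c_2$. A large enough $c_2$ completes the proof. ∎

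## Appendix B: Probability of the Good Event

### B.1 Proof Preparation

Let $\mathcal F_h$ be generated by all states and actions in layers up to $h$. Given $\mathcal F_h$, the $N$ next nodes are independent and follow the true transitions. We use four elementary facts.

**(a)** For any weight $u$ and any function $F$ on pairs, the definition of the load gives
$$\langle u,F\rangle\le\frac{\|u\|}N\sum_x\max_a\,n(x,a)F(x,a)_+.$$

**(b)** If at most $D$ nonnegative numbers $y_i$ have sum at most $Y$, then $\sum_i\Lambda(y_i)\le D\Lambda(Y/D)$. To see this, pad with zeros and apply Jensen's inequality.

**(c)** Let $M$ be a sum of independent centered variables bounded in absolute value by $b$, with total variance $v$. Then $\mathbb Ee^{\zeta M}\le e^{\zeta^2v}$ for $|\zeta|\le1/b$, because $e^y\le1+y+y^2$ on $[-1,1]$. For $b=1$, the choice $|\zeta|=\min\{1,\sqrt{y/v}\}$ gives
$$\mathbb P\big(|M|>2\sqrt{vy}+y\big)\le2e^{-y}.$$

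**(d)** If $X\ge0$ and $\mathbb P(X>y)\le\Gamma e^{-y/b}$ for all $y>0$, then integrating the tail gives $\mathbb Ee^{X/(2b)}\le1+\Gamma$.

### B.2 Proof of (E1) and (E2)

Set $\Gamma=(15e^{\Lambda(N/S)})^S$.

**Transitions in one layer.** For $0\le h<H$, let
$$Z_h=\sup_{U\in[0,1]^S}\ \sum_{x\text{ in layer }h}\max_a\ n(x,a)\Big(|(\hat P_{x,a}-P_{x,a})U|-\tfrac18\mathrm{Var}_{x,a}(U)\Big)_+ .$$

Condition on $\mathcal F_h$. A *selection* chooses at each node either nothing, or one visited pair $z$ with a sign $\sigma_z$. At most $\min\{A,n(x)\}\le e^{\Lambda(n(x))}$ actions are visited at $x$. By (b), there are at most $(3e^{\Lambda(N/S)})^S$ selections. For a selection, define the following sums over its pairs:
$$F(U)=\sum_z\sigma_zn(z)(\hat P_z-P_z)U,\qquad v(U)=\sum_zn(z)\mathrm{Var}_z(U).$$
Then $Z_h$ is the maximum over selections of $\sup_U\big(F(U)-v(U)/8\big)$.

Fix a selection and $y>0$. The set
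$$\mathcal K=\{U\in[-1,1]^S:v(U)\le8y\}$$
is a symmetric convex body. Let $\mathcal N\subset\mathcal K$ be a maximal set whose pairwise differences lie outside $\frac12\mathcal K$. The translates of $\frac14\mathcal K$ by its points are disjoint and lie in $\frac54\mathcal K$, so $|\mathcal N|\le5^S$. By maximality, $\mathcal K\subset\mathcal N+\frac12\mathcal K$. Since $F$ is linear, $\sup_{\mathcal K}F\le2\max_{\mathcal N}F$.

For each $U\in\mathcal N$, fact (c) with $b=2$ and $\zeta=1/32$ gives
$$\mathbb P(F(U)>y/2\mid\mathcal F_h)\le e^{-y/128}.$$
If none of these events occurs, then $F\le y$ on $\mathcal K$. For $U\in[0,1]^S\setminus\mathcal K$, the vector $8yU/v(U)$ lies in $\mathcal K$, so $F(U)\le v(U)/8$. In both cases $F(U)-v(U)/8\le y$. A union bound gives
$$\mathbb P(Z_h>y)\le\Gamma e^{-y/128}.$$

**Thin nodes in one layer.** For $1\le h\le H$, let $W_h$ be the sum of $Nq(x)$ over the thin nodes of layer $h$ with $Nq(x)\ge1$.

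Consider the sets $E$ of optimal pairs in layer $h$ that use each node at most once and use only nodes with $Nq(x)\ge1$. Such a node has at most $\min\{A,Nd^\mu(x)\}$ optimal actions. By (b), there are at most $(2e^{\Lambda(N/S)})^S\le\Gamma$ such sets.

Let $Q_E=\sum_{(x,a)\in E}Nq(x)$. The total count of a fixed $E$ is binomial with mean at least $Q_E$. By the Chernoff bound, it falls below $Q_E/2$ with probability at most $e^{-Q_E/8}$. If $W_h>y$, this happens for some $E$ with $Q_E>y$. Hence
$$\mathbb P(W_h>y)\le\Gamma e^{-y/8}.$$

**Summing the layers.** By (d), each of the $2H$ variables $X\in\{Z_h,W_h\}$ satisfies $\mathbb Ee^{X/256}\le2\Gamma$. By convexity, so does their average. Also, $\log(2\Gamma)\le6S\Lambda(N/S)$. Markov's inequality shows that, with probability at least $1-\delta/3$,
$$\sum_hZ_h+\sum_hW_h+HS\le512H\big(6S\Lambda(N/S)+\iota\big)+HS\le N\gamma.$$
Together with (a), this gives (E1). It also gives (E2), because the nodes with $Nq(x)<1$ contribute at most $HS/N$.

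### B.3 Proof of (E3)

**One deviation variable per node.** Fix a node $x$ in a layer $h<H$ and condition on $\mathcal F_h$. For its visited actions $a_1,a_2,\dots$, put
$$M_j=n(x,a_j)(\hat P_{x,a_j}-P_{x,a_j})V,\qquad v_j=n(x,a_j)\mathrm{Var}_{x,a_j}(V).$$
Order the actions so that $v_1\ge v_2\ge\cdots$, and let $v(x)=\sum_jv_j$. Let $Y_x$ be the least $y\ge0$ such that
$$|M_j|\le2\sqrt{v_j(y+2\log j)}+y+2\log j\quad\text{for all }j.$$
By (c), $\mathbb P(Y_x>y\mid\mathcal F_h)\le\sum_j2j^{-2}e^{-y}\le4e^{-y}$. By (d), $\mathbb E[e^{Y_x/2}\mid\mathcal F_h]\le5$.

The variables $Y_x$ of layer $h$ are conditionally independent and $\mathcal F_{h+1}$-measurable. Layers $0,\dots,H-1$ contain at most $HS$ nodes, so $\mathbb E\exp(\sum_xY_x/2)\le5^{HS}$. With probability at least $1-\delta/3$,

$$\sum_xY_x\le2HS\log5+2\iota.\tag{8}$$

**Total variance.** Since $P_zV\le V(x)$,
$$\mathrm{Var}_z(V)\le4\big(\phi(V(x))-P_z\phi(V)\big).$$
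By telescoping, the sum $X\in[0,H]$ of $\mathrm{Var}_z(V)$ along one trajectory has mean at most $3$. Hence $\mathbb Ee^{X/H}\le1+2\mathbb EX/H\le e^{6/H}$. The trajectories are independent, so with probability at least $1-\delta/3$,

$$\sum_xv(x)\le6N+H\iota.\tag{9}$$

**All $\lambda$ at once.** Fix $\lambda\in(0,1]$, a node $x$ and an index $j$. Put $w=\lambda^2v_j$ and $W=\lambda^2v(x)$. The ordering gives $jw\le W$. We claim that
$$2\sqrt{2w\log j}\le w/2+4\Lambda(W).$$

- If $w\ge1$, then $\log j\le\Lambda(W)$, and the claim follows from the AM–GM inequality.
- If $w<1$, then $j^w\le\min\{A,1+wj\}$, so $w\log j\le\Lambda(W)$. The claim follows because $\Lambda\ge1/2$.

Combining the claim with $2\sqrt{v_jY_x}\le\lambda v_j/2+2Y_x/\lambda$ gives
$$\max_j\big(|M_j|-\lambda v_j\big)_+\le\frac{3Y_x+4\Lambda(\lambda^2v(x))}\lambda+2\Lambda(n(x)).$$

Write $\Lambda_\lambda=\Lambda(\lambda^2N/(HS))$. Fact (b), the bound (9) and the inequality $\Lambda(6y+y')\le4\Lambda(y)+y'$ give
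$$\sum_x\Lambda(\lambda^2v(x))\le4HS\Lambda_\lambda+\lambda^2H\iota,\qquad\sum_x\Lambda(n(x))\le HS\Lambda(N/S).$$
Using (8) and $6\log5\le14\log2$, we conclude that
$$\sum_x\max_j\big(|M_j|-\lambda v_j\big)_+\le\frac{30HS\Lambda_\lambda+6\iota}\lambda+4H\iota+2HS\Lambda(N/S)\le N(\beta_\lambda+\gamma).$$
Fact (a) now gives (E3). The three failure probabilities add up to at most $\delta$, so $\mathbb P(\mathcal E)\ge1-\delta$. ∎

## Appendix C: Proofs of the Lower Bounds

### C.1 The Hard Family and the Behavior Policy

Set
$$L=\lfloor(H-3)/2\rfloor\ge\max\{4,H/3\},\qquad \eta=\Delta/L\le1/4,\qquad D=L(S-4)\ge HS/15.$$
Note that $K\ge2$.

The states are $s_w,s_+,s_-,s_\perp$ and $S-4$ bandit states. The bandit states in layers $3,\dots,L+2$ form $D$ *bandit nodes*. An instance is indexed by $\theta\in\{1,\dots,K\}^D$.

The initial state is $s_w$ with probability $p$ and $s_+$ otherwise. Every action has reward zero and leads to $s_\perp$, with the following exceptions.

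1. Action 1 keeps $s_+$ and $s_-$ in place. It earns reward one at $s_+$ in the last $L+1$ layers, and at $s_-$ in layer $H$.
2. Action 1 at $(1,s_w)$ and action 2 at $(1,s_+)$ both lead to $s_w$.
3. For $2\le h\le L+1$, action 1 at $(h,s_w)$ leads to a uniformly random bandit state with probability $1/(L+2-h)$, and to $s_w$ otherwise. Repeating it from $(2,s_w)$ reaches each bandit node with probability $1/D$.
4. At a bandit node $x$, an action $a\le K$ leads to $s_+$ with probability $\frac12+\eta\,\mathbb I\{a=\theta_x\}$, and to $s_-$ otherwise.

The behavior policy does not depend on $\theta$.

- At $(1,s_w)$ it plays action 1 with probability $1/C$, and action 2 otherwise.
- At $(1,s_+)$ it plays action 2 with probability $\frac{(K-1)p}{C(1-p)}$, and action 1 otherwise.
- At bandit nodes it is uniform on $\{1,\dots,K\}$.
- Elsewhere it plays action 1.

The probability of action 2 at $(1,s_+)$ is at most $1-1/C$, because
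$$\frac{(K-1)p}C\le\frac12-\frac pC=(1-p)\Big(1-\frac1C\Big)-\Big(\frac12-p\Big)\Big(1-\frac2C\Big).$$
We have $d^\mu(2,s_w)=Kp/C$. So each of the $K$ arms of each bandit node is played with probability $\nu=p/(CD)$.

**Lemma C.1.** *Every instance has $\mathrm{gap}_{\min}=\Delta$, $m(1)\le p$ and $C^*\le C$. Moreover, every policy $\pi$ satisfies*
$$\mathrm{SubOpt}(\pi)\ge p\Delta\,X_\theta(\pi),\qquad\text{where } X_\theta(\pi)=\frac1D\sum_{\text{bandit nodes }x}\big(1-\pi(\theta_x|x)\big).$$

*Proof.* **Gaps.** Since $H-L\ge L+3$, the optimal values of $s_+$ and $s_-$ in layers $2,\dots,L+3$ are $L+1$ and $1$. A wrong arm $a\le K$ therefore has gap $L\eta=\Delta$. Action 2 at $(1,s_+)$ has gap $L(\frac12-\eta)\ge1$. Every other positive gap equals the optimal value of its node, which is at least one. So $\mathrm{gap}_{\min}=\Delta$, and $\mathcal B_1$ contains only bandit nodes. Optimal policies reach these with probability $p$.

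**Coverage.** Optimal policies visit only nodes of positive value, where the optimal action is unique. For $\pi\in\Pi^*$, the ratio $d^\pi(z)/d^\mu(z)$ is at most $C$ in layer 1, at most $C/K$ at later waiting nodes, and at most $C$ at bandit nodes. At $s_\pm$ in layers $h\ge2$, both policies play action 1, and induction on $h$ gives
$$d^\pi(x)=\sum_zd^\pi(z)P_z(x)\le Cd^\mu(x).$$

**Suboptimality.** From $(1,s_w)$, a policy earns reward only after passing a bandit node, and it reaches each one with probability at most $1/D$. Therefore
$$V^*(1,s_w)-V^\pi(1,s_w)\ge\frac1D\sum_{\text{bandit nodes }x}\big(V^*(x)-V^\pi(x)\big)\ge\Delta X_\theta(\pi).$$
Multiplying by $p$ finishes the proof. ∎

### C.2 Proof of Theorem 6.1

By Lemma C.1, a $(p\Delta/20,\delta)$-PAC algorithm satisfies

$$\mathbb P_\theta\big(X_\theta(\hat\pi)>\tfrac1{20}\big)\le\delta\le\tfrac1{10}\quad\text{for every }\theta.\tag{10}$$

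**The term $HS\log K$.** Fix a bandit node $x$ and all other coordinates of $\theta$. Let $\mathbb E_a$ refer to $\theta_x=a$. Let $\mathbb E_0$ refer to the model in which all $K$ arms at $x$ lead to $s_+$ with probability $1/2$.

Under $\mathbb E_0$, the likelihood ratio of one trajectory takes each of the values $1\pm2\eta$ with probability $\nu/2$, and equals one otherwise. Its second moment is $1+4\eta^2\nu$. By the Cauchy–Schwarz and Jensen inequalities,
$$\frac1K\sum_{a\le K}\mathbb E_a\hat\pi(a|x)\le\frac{e^{2\eta^2\nu N}}K\sum_{a\le K}\sqrt{\mathbb E_0\hat\pi(a|x)}\le\frac{e^{2\eta^2\nu N}}{\sqrt K}.$$

Suppose $N\le\log K/(8\eta^2\nu)$. The right side is then at most $K^{-1/4}<0.85$. For a uniformly random $\theta$, this gives $\mathbb EX_\theta(\hat\pi)>0.15$. Since $X_\theta\le1$, we get $\mathbb P(X_\theta(\hat\pi)>\frac1{20})>\frac1{10}$, contradicting (10). Hence
$$N>\frac{L^2CD\log K}{8p\Delta^2}.$$

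**The term $\log(1/\delta)$.** Let $\mathbb P$ and $\mathbb P'$ be the joint laws of the data and the output under $\theta\equiv1$ and $\theta'\equiv2$. The chain rule gives
$$\mathrm{KL}(\mathbb P\|\mathbb P')=ND\nu\,\eta\log\frac{1+2\eta}{1-2\eta}\le\frac{8N\eta^2p}C.$$

The Bretagnolle–Huber inequality states that $\mathbb P(E)+\mathbb P'(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}$ for every event $E$ (Lattimore and Szepesvári, 2020, Theorem 14.2). Take $E=\{X_\theta(\hat\pi)>\frac1{20}\}$. Since $X_\theta+X_{\theta'}\ge1$, both probabilities are at most $\delta$ by (10). Thus
$$N\ge\frac{L^2C}{8p\Delta^2}\log\frac1{4\delta}\ge\frac{L^2C}{24p\Delta^2}\log\frac1\delta.$$

Averaging the two lower bounds, with $L\ge H/3$ and $D\ge HS/15$, proves the theorem. ∎

### C.3 Proof of Corollary 6.1

The upper bound is Theorem 4.2. For the lower bound, apply Theorem 6.1 with $\Delta=\min\{1,40\tau\}$ and $p=20\epsilon/\Delta$. We have $p\le1/2$, because $\epsilon\le\min\{\tau,1/40\}$.

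The hard instances satisfy Assumption 3.2. For $t\le\Delta$ we have $m(t)=0$. If $\Delta<t\le1$, then $\Delta=40\tau$, and the definition of $\tau$ gives
$$\bar m(t)\ge\bar m(2\tau)>\frac{\epsilon}{2\tau}=p\ge m(t).$$

Next, $p\Delta^2\le800\epsilon\tau$ and $C/(2p)\ge\max\{2,\ C\tau/(40\epsilon)\}$. Since $K\ge2$,
$$\min\{A,\,C\tau/\epsilon\}\le80K\le K^8.$$
Theorem 6.1 therefore gives the lower bound in (1).

For the second statement, use $\bar m(t)=\mathbb I\{t>\Delta_0\}$, whose effective gap is $\max\{\epsilon,\Delta_0\}$. Every instance with $\mathrm{gap}_{\min}\ge\Delta_0$ satisfies Assumption 3.2 with this profile, so the upper bound applies. The hard instances have $\mathrm{gap}_{\min}=\Delta\ge\tau\ge\Delta_0$, so the lower bound applies as well. ∎
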